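\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{How Much Leakage Can Interaction Save? Sharp Worst-Case Bounds for Two-Agent Privacy Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two agents exchange public data under distortion constraints while limiting the mutual information leaked about private features. Moraffah and Sankar showed that interaction can reduce this leakage, and that it does not for jointly Gaussian sources under mean-square distortion. This paper determines the supremum of the reduction over all sources. For real-valued public data whose mean-square error given the other agent's data is at most $\sigma^2$, and a target distortion $D<\sigma^2$, it is exactly $\frac12\log_2(2-D/\sigma^2)$ bits per agent. The upper bound adapts Zamir's rate-loss argument. The main result is a matching construction for every number of rounds $K$: there is a source, depending on $K$, on which $K+2$ rounds improve the sum leakage of all $K$-round mechanisms of any block length by nearly the full amount at both agents. In this source the public data are independent Gaussians and each agent's public-private pair is bivariate Gaussian, but the private features depend on both agents' data. When each private feature is a function of its owner's data, the same constant remains sharp for one-shot versus three-round mechanisms. For finite sources under log-loss, with conditional entropy at most $H_0$ and $D<H_0$, the sharp bound on one agent's saving over one-shot sharing is $D(1-D/H_0)$. An analogous formula holds for erasure distortion.
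\end{abstract}

\begin{IEEEkeywords}
Interactive privacy mechanism, leakage, rate loss, round hierarchy, log-loss distortion.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{uppose} that two neighboring grid operators must estimate each other's measurements, and that each wants to conceal an internal state correlated with its own measurements. The simplest solution is for each to send its data once, with added noise. They could instead hold a long conversation and adapt each disclosure to what has been learned so far. Before designing such a conversation, they would want to know how much it can possibly save, and whether a few rounds always capture some of that saving.

Moraffah and Sankar \cite{MS} formulated this problem for memoryless sources with mutual information as the leakage measure. They gave a binary example with erasure distortion in which two rounds leak less than one, and they studied the same comparison under log-loss. They also proved that one-shot sharing is optimal for jointly Gaussian sources under mean-square distortion. These results leave open how large the saving can be. We determine its worst-case value for each of these three distortion measures. For mean-square distortion, we show that no fixed number of rounds has a better worst-case guarantee than adding Gaussian noise once.

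\subsection{Related Work}
When the private and public data coincide, the problem is closely related to two-way source coding \cite{Kaspi}, where Ma and Ishwar \cite{MI} showed that interaction can lower the Wyner--Ziv rate. Zamir \cite{Zamir} proved that withholding side information from an encoder costs at most half a bit under mean-square distortion. Variance-dependent refinements of rate-loss bounds of this type appear in \cite{FE}. Our upper bounds use Zamir's argument with one additional data processing step, and we claim no novelty for that method. Our contribution is that, for leakage, the resulting constants cannot be improved.

Wang \textit{et al.} \cite{WBI} compare one-way mechanisms that observe the private feature with mechanisms that do not. Tripathy \textit{et al.} \cite{TWI} compute both tradeoffs for a Gaussian pair, and the functions in \eqref{eq:curves} below are taken from those tradeoffs. In our setting no mechanism is handed the private feature. We construct sources on which interaction alone moves the agents from one curve to the other.

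Round hierarchies based on pointer chasing go back to \cite{PS,NW}. Information-theoretic proofs appear in \cite{KNTZ}, and an amortized hierarchy for common randomness appears in \cite{GS}. Lemma~\ref{lm:pointer} is a version of this standard argument. Kushilevitz \cite{Kush} proved a round hierarchy for perfectly private function computation. These separations are not subject to a constant ceiling on the gap, whereas ours must match such a ceiling exactly. In the other direction, the gap between bounded-round and unrestricted information complexity vanishes uniformly once the alphabet sizes are fixed \cite{BS}.

\subsection{Our Contributions}
Section~\ref{sec:upper} gives the upper bounds, which hold even against a trusted mediator. Section~\ref{sec:mse} contains the main result, Theorem~\ref{thm:main}. It shows that the mean-square bound is sharp at both agents simultaneously, and between $K$ and $K+2$ rounds for every $K\ge2$. The pairs $(X_1,Y_1)$, $(X_2,Y_2)$ and $(X_1,X_2)$ in the construction are all bivariate Gaussian. These are the three laws with which the Gaussian model is introduced in \cite[Sec.~II-A]{MS}, whose proof uses joint Gaussianity. Thus, with these three laws held fixed, the saving can be zero or nearly the largest possible for any source.

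The private features in Theorem~\ref{thm:main} depend on both agents' data, as the model permits. Theorem~\ref{thm:local} removes this dependence for the comparison between one-shot and three-round mechanisms. Section~\ref{sec:log} proves sharpness for log-loss and erasure distortion, with finite sources in which only one agent has data to protect. The sources are designed to be extremal. In particular, the real-valued ones store auxiliary data in low-order digits, and we make no claim about typical sources.

\textit{Notation}: Logarithms are to base 2, $[m]=\{1,\dots,m\}$, and $\Phi$ is the standard normal distribution function. We write $\|X\|=(\E X^2)^{1/2}$. Agents A and B are also called 1 and 2, and $j$ always denotes the agent other than $i$.

\section{System Model}
The tuples $(X_{1,t},Y_{1,t},X_{2,t},Y_{2,t})$, $t\in[n]$, are i.i.d.\ on standard Borel alphabets. Each message of agent $i$ is a function of its public data $X_i^n$, its private randomness, and the earlier messages. Let $T$ be the transcript. Agent $j$ forms $\hat X_i^n$ from $(T,X_j^n)$. The leakage of agent $i$ is
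\begin{equation}
L_i=\tfrac1n I(Y_i^n;T,X_j^n),
\end{equation}
and the mechanism \emph{meets} $D_i$ if $\frac1n\sum_t\E\, d(X_{i,t},\hat X_{i,t})\le D_i$. We consider mean-square distortion $d(x,\hat x)=(x-\hat x)^2$; log-loss $d(x,\hat x)=-\log\hat x(x)$, where $\hat x$ is a distribution; and erasure distortion, which is $0$ for $\hat x=x$, $1$ for an erasure, and $\infty$ otherwise.

In a \emph{$K$-round} mechanism the agents alternate for $K$ messages, and either may start. In a \emph{$K$-exchange} mechanism both agents send simultaneously in each of $K$ steps. Every $K$-round mechanism is a $K$-exchange mechanism. A \emph{one-shot} mechanism has one exchange, so it can also be run in two rounds. A mechanism is \emph{memoryless} if it treats each sample separately, in which case we take $n=1$.

Let $L_{\mathrm{sum},K}$ be the infimum of $L_1+L_2$ over all $n$ and all $K$-round mechanisms meeting $(D_1,D_2)$, and let $L_{\mathrm{sum},\infty}=\inf_K L_{\mathrm{sum},K}$. Our converses hold for each $n$ and are continuous in the distortion achieved, so they also apply to the asymptotic constraints in \cite{MS}. We use a single-letter reduction only for one-shot mechanisms, where it is standard.

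\begin{lm}\label{lm:single}
For every one-shot mechanism meeting $D_i$, there is a $U$ with $U\leftrightarrow X_i\leftrightarrow(Y_i,X_j)$ such that $I(Y_i;U,X_j)\le L_i$ and some function of $(U,X_j)$ estimates $X_i$ with distortion at most $D_i$.
\end{lm}
\begin{IEEEproof}
Let $U_i$ be the message of agent $i$, and let $\rho_j$ be the randomness of agent $j$. Since the source is i.i.d.\ and $\rho_j$ is independent of the source and $U_i$,
\[
nL_i\ge I(Y_i^n;U_i,\rho_j,X_j^n)\ge\sum_t I(Y_{i,t};U_i,\rho_j,X_j^n).
\]
Take $t$ uniform on $[n]$ and $U=(t,U_i,\rho_j,(X_{j,s})_{s\ne t})$, and identify the source with its $t$-th sample. Then $U$ depends on that sample only through $X_{i,t}$, and $\hat X_{i,t}$ is a function of $(U,X_{j,t})$.
\end{IEEEproof}

\section{How Much Can Interaction Help?}\label{sec:upper}
We state the bounds for agent A. The variable $O$ below may be agent B's observation $(T,X_2^n)$ in any mechanism. It may also come from a mediator who sees the entire source.

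\begin{thm}\label{thm:upper}
Let $O$ include $X_2^n$, and suppose that $X_1^n$ can be estimated from $O$ with average distortion at most $D$. In each case below there is a memoryless one-shot message $U$, chosen without reference to $O$ or $Y_1$, that meets $D$ and satisfies
\begin{equation}
I(Y_1;U,X_2)\le\tfrac1n I(Y_1^n;O)+\Gamma .
\end{equation}
\begin{enumerate}
\item For mean-square distortion with $X_1$ real, $\E\,\mathrm{Var}(X_1|X_2)\le\sigma^2$ and $0<D<\sigma^2$: $\Gamma=\frac12\log(2-D/\sigma^2)$.
\item For log-loss with $X_1$ finite-valued, $H(X_1|X_2)\le H_0$ and $0<D<H_0$: $\Gamma=D(1-D/H_0)$.
\item For erasure distortion with $X_1$ finite-valued and taking at most $M$ values given $X_2$, and $0<D<1$: $\Gamma=D(1-D)\log M$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Generate $U^n$ from $X_1^n$ with fresh randomness. Then
\begin{equation}
nI(Y_1;U,X_2)\le I(Y_1^n;O)+I(Y_1^n;U^n|O)\le I(Y_1^n;O)+I(X_1^n;U^n|O).
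\end{equation}
It remains to bound the last term by $n\Gamma$.

In case 1, let $\delta=D/\sigma^2$ and $U=X_1+\nu$, where $\nu\sim\N(0,s)$ and $s=D/(1-\delta)$. The estimate $\delta\E[X_1|X_2]+(1-\delta)U$ has error at most $\delta^2\sigma^2+(1-\delta)^2s=D$. If $\hat X_1^n$ is the estimate from $O$, then
\[
I(X_1^n;U^n|O)\le\sum_t h(U_t-\hat X_{1,t})-nh(\nu)\le\tfrac n2\log(1+D/s)=\tfrac n2\log(2-\delta).
\]

In cases 2 and 3, let $U$ be $X_1$ erased with probability $\delta=D/H_0$ and $\delta=D$, respectively. This meets $D$, and
\[
I(X_1^n;U^n|O)\le\sum_tI(X_{1,t};U_t|O)=(1-\delta)\sum_tH(X_{1,t}|O).
\]
The last sum is at most $nD$ in case 2. In case 3 it is at most $nD\log M$, because $O$ determines $X_{1,t}$ whenever the estimate is not an erasure.
\end{IEEEproof}

\section{Sharpness Under Mean-Square Distortion}\label{sec:mse}
By scaling, we take $\sigma^2=1$. For $\tau>0$ and $0<D<1$, define
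\begin{equation}\label{eq:curves}
L^+(\tau,D)=\frac12\log\frac{1+\tau^2}{D+\tau^2},\qquad
L^-(\tau,D)=\frac12\log\frac{1+\tau^2}{(\sqrt D+\tau\sqrt{1-D})^2}.
\end{equation}
Let $W,Z'$ be independent standard normal variables. For public data $W$ and private feature $W+\tau Z'$, the least leakage of a sender who sees only $W$ is $L^+$. A sender who also sees $Z'$ can release the first of the two independent standard normal variables
\begin{equation}\label{eq:rot}
G=\sqrt{1-d}\,W-\sqrt d\,Z',\qquad G^\perp=\sqrt d\,W+\sqrt{1-d}\,Z'.
\end{equation}
They satisfy
\begin{equation}\label{eq:rot2}
\begin{aligned}
W&=\sqrt{1-d}\,G+\sqrt d\,G^\perp,\\
W+\tau Z'&=(\sqrt{1-d}-\tau\sqrt d)\,G+(\sqrt d+\tau\sqrt{1-d})\,G^\perp .
\end{aligned}
\end{equation}
Hence $G$ gives distortion $d$ and leakage $L^-(\tau,d)$. Our starting point is that the gap between these curves reaches the bound of Theorem~\ref{thm:upper}:
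\begin{equation}\label{eq:gap}
L^+(\tau,D)-L^-(\tau,D)=\frac12\log\frac{D(2-D)^2}{D(2-D)}=\frac12\log(2-D)\qquad\text{if }\tau^2=D(1-D).
\end{equation}

\subsection{Gaussian Pairs and Any Number of Rounds}
\begin{thm}\label{thm:main}
Fix $K\ge1$, $D_1,D_2\in(0,1)$, and $\tau_1,\tau_2,\epsilon,\Lambda>0$. There is a real-valued source in which $X_1,X_2$ are independent $\N(0,1)$ variables, each $Y_i-X_i$ is $\N(0,\tau_i^2)$ and independent of $X_i$, and the following hold.
\begin{enumerate}
\item A memoryless $(K+2)$-round mechanism meets $(D_1,D_2)$ with $L_i\le L^-(\tau_i,D_i)+\epsilon$ for $i=1,2$.
\item Every $K$-exchange mechanism, of any block length, that meets $(D_1,D_2)$ with $L_1,L_2\le\Lambda$ has $L_i\ge L^+(\tau_i,D_i)-\epsilon$ for $i=1,2$.
\end{enumerate}
\end{thm}

The cap $\Lambda$ may be arbitrarily large. It excludes mechanisms in which one agent helps the other by giving up its own privacy.

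\begin{cor}\label{cor:sharp}
For every $K\ge2$ and $D_1,D_2\in(0,1)$,
\begin{equation}
\sup\,(L_{\mathrm{sum},K}-L_{\mathrm{sum},\infty})=\sup\,(L_{\mathrm{sum},K}-L_{\mathrm{sum},K+2})=\sum_{i=1}^2\frac12\log(2-D_i).
\end{equation}
The suprema are over all sources with real public data, $\E\,\mathrm{Var}(X_i|X_j)\le1$ for $i=1,2$, and finite $L_{\mathrm{sum},\infty}$. They are unchanged if $(X_1,Y_1)$, $(X_2,Y_2)$ and $(X_1,X_2)$ must each be bivariate Gaussian.
\end{cor}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:upper}, applied to each agent. For the lower bound, use \eqref{eq:gap} and Theorem~\ref{thm:main} with $\tau_i^2=D_i(1-D_i)$ and $\Lambda=\sum_iL^+(\tau_i,D_i)$. A mechanism that violates the cap has sum leakage above $\Lambda$, so $L_{\mathrm{sum},K}\ge\Lambda-2\epsilon$.
\end{IEEEproof}

In the construction, the sign of the noise $Z'$ in \eqref{eq:rot} is placed at the end of a chain of pointers. Following the chain leaks nothing, but any shortcut leaks more than $\Lambda$. We need three lemmas, which are proved in the appendices. The first two store auxiliary data in real variables while keeping their laws exactly Gaussian.

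\begin{lm}\label{lm:pack}
Let $W\sim\N(0,1)$, let $R$ be independent of $W$, and let $\eta>0$. There is a function $X$ of $(W,R)$ such that $X\sim\N(0,1)$, $|X-W|\le\eta$, and $(W,R)$ is a function of $X$. We say that $X$ \emph{packs} $(W,R)$ with accuracy $\eta$.
\end{lm}

\begin{lm}\label{lm:stamp}
Let $\mathcal C$ be a finite set and let $\kappa,\beta>0$. There are a channel from $\R\times\mathcal C$ to $\R$ and a map $\chi:\R\to\mathcal C$ with the following property. For every fixed $\mu$, on input $(\mu,C)$ with $C$ uniform, the output $Y$ is $\N(\mu,\kappa^2)$ and $P(\chi(Y)\ne C)\le\beta$.
\end{lm}

Let $N$ be even, and let $F_1,\dots,F_{K+1}:\Z_N\to\Z_N$ be independent, uniformly random tables. Table $F_k$ belongs to agent $o(k)$, where $o(k)=1$ for odd $k$ and $o(k)=2$ for even $k$. Define
\begin{equation}
P_0=0,\qquad P_k=F_k(P_{k-1}),\qquad S=(-1)^{P_{K+1}}.
\end{equation}

\begin{lm}\label{lm:pointer}
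Let $A_1,A_2$ be independent, with $A_i$ determining the tables of agent $i$. Let $\Xi=(\Xi_1,\Xi_2)$, where $\Xi_i$ is a finite-valued function of $A_i$ that is independent of the tables. Let $T$ consist of $K$ exchanges, in which each message of agent $i$ is a function of $A_i$ and the earlier exchanges. If $I(F_k;T)\le b$ for all $k$, then
\begin{equation}
\E\big|\E[S|T,\Xi]\big|\le K\sqrt{\frac{2\,(b+H(\Xi)+K\log N)}{N}}.
\end{equation}
\end{lm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\underline{The source:} We choose a small $\kappa>0$ first, then a large even $N$, and then a small $\beta$. Put
\[
a_i=\sqrt{\tau_i^2-2\kappa^2},\qquad d_i=(\sqrt{D_i}-\kappa^2)^2 .
\]
Let $\Delta_i$ be the list of differences $F_k(p)-F_k(0)$ over all $p\ne0$ and all $k$ with $o(k)=i$. It is uniform on a finite abelian group $\mathcal C_i$. Independently of the tables and of each other, for $i=1,2$, draw $W_i,\nu_i\sim\N(0,1)$, draw $V_i,\Theta_i$ uniform on $[0,1)$, and draw $\Pi_i$ uniform on $\mathcal C_j$.

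Let $R_i$ consist of $V_i,\Theta_i,\Pi_i$ and the tables of agent $i$, and let $X_i$ pack $(W_i,R_i)$ with accuracy $\kappa^2$. Then $X_1,X_2$ are independent standard normal variables. Define
\begin{equation}
Z_i=\Phi^{-1}\big((V_i+\Theta_j)\bmod 1\big),\qquad C_i=\Delta_i+\Pi_j,\qquad \mu_i=X_i+a_iSZ_i+\kappa\nu_i .
\end{equation}
Let $Y_i$ be the output of the channel of Lemma~\ref{lm:stamp} on input $(\mu_i,C_i)$, using fresh randomness.

Given $X_i$ and all tables, the variables $SZ_i,\nu_i,C_i$ are functions of $\Theta_j,\nu_i,\Pi_j$, respectively. They are therefore independent, the first two are standard normal, and the third is uniform. In particular, $C_i$ is independent of $(X_i,SZ_i,\nu_i)$. Lemma~\ref{lm:stamp} now gives
\begin{equation}\label{eq:Y}
Y_i=X_i+a_iSZ_i+\nu_i',\qquad\nu_i'\sim\N(0,2\kappa^2),
\end{equation}
with three independent summands. Thus $(X_i,Y_i)$ has the required law. By Fano's inequality, we can choose $\beta$ so that
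\begin{equation}\label{eq:fano}
H(C_i|Y_i)\le1,\qquad i=1,2.
\end{equation}

\underline{Achievability:} In round $k\le K+1$, agent $o(k)$ sends $P_k$. In rounds $K$ and $K+1$, the sender $i$ also sends $\Theta_i$. In rounds $K+1$ and $K+2$, the sender $i$ therefore knows $S$ and $Z_i$. It sends the variable $G_i$ defined by \eqref{eq:rot} with $(W,Z',d)=(W_i,SZ_i,d_i)$. By \eqref{eq:rot2},
\[
\|X_i-\sqrt{1-d_i}\,G_i\|\le\sqrt{d_i}+\kappa^2=\sqrt{D_i}.
\]

The observation of agent $j$ is a function of
\[
O=(X_j,\Theta_i,P_1,\dots,P_{K+1},G_i).
\]
Let $\Omega$ consist of $X_j$, $\Theta_i$ and all tables. Given $\Omega$, the pair $(W_i,SZ_i)$ is standard normal, because $V_i$ is uniform. Hence $\Omega$, $G_i$ and $G_i^\perp$ are independent.

Given $(X_j,\Theta_i,\Delta_i)$, the offsets $F_k(0)$ with $o(k)=i$ are still independent and uniform. Each pointer sent by agent $i$ is therefore uniform given the earlier pointers, whatever the value of $\Delta_i$. The other pointers are determined by their predecessors and $X_j$. It follows that $\Delta_i$ is independent of $O$. Since $O$ determines $\Pi_j$, the variable $C_i$ is also independent of $O$. With $O'=(O,C_i)$, data processing gives
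\begin{equation}\label{eq:ach}
L_i\le I(\mu_i,C_i;O)=I(\mu_i;O|C_i)\le\tfrac12\log\big(2\pi e(1+\tau_i^2)\big)-h(\mu_i|O').
\end{equation}

Put $\mu^0=W_i+a_iSZ_i$ and $s_i=\sqrt{d_i}+a_i\sqrt{1-d_i}$. The variable $O'$ contains $G_i$ and is a function of $(\Omega,G_i)$. By \eqref{eq:rot2}, $\mu^0$ is conditionally Gaussian with variance $s_i^2$ given $O'$. Also, $\mu_i-\mu^0=(X_i-W_i)+\kappa\nu_i$, where $\nu_i$ is independent of $(X_1,X_2)$. Bounding $I(\mu_i;\mu^0|O')$ from both sides, we get
\[
h(\mu_i|O')-\tfrac12\log(2\pi e\kappa^2)\ge I(\mu_i;\mu^0|O')\ge h(\mu^0|O')-h(\mu_i-\mu^0)\ge\tfrac12\log\frac{s_i^2}{\kappa^2+\kappa^4}.
\]
Substituting in \eqref{eq:ach},
\begin{equation}\label{eq:ach2}
L_i\le\frac12\log\frac{(1+\tau_i^2)(1+\kappa^2)}{s_i^2}.
\end{equation}

\underline{Converse:} Consider a $K$-exchange mechanism that meets $(D_1,D_2)$ with $L_1,L_2\le\Lambda$. We first bound what it reveals about the tables. Since $\Delta_i^n$ is independent of $X_j^n$, \eqref{eq:fano} gives
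\[
I(\Delta_i^n;T)\le I(\Delta_i^n;T|X_j^n)=I(C_i^n;T|X_j^n)\le I(Y_i^n;T|X_j^n)+n\le n(\Lambda+1).
\]
Let $b_t=I(\Delta_{1,t};T)+I(\Delta_{2,t};T)+\log N$. A table is determined by its differences and one entry, so $I(F_{k,t};T)\le b_t$. By independence across samples, $\frac1n\sum_tb_t\le2\Lambda+2+\log N$.

Let $\Xi_i$ consist of the first $r$ binary digits of $V_i$ and of $\Theta_i$, and let $\bar Z_i=\E[Z_i|\Xi]$. By martingale convergence, we can choose $r$ so that $\|Z_i-\bar Z_i\|\le\kappa$ for both $i$. Let $\bar z$ be the largest of the finitely many values of $|\bar Z_1|$ and $|\bar Z_2|$. Both $r$ and $\bar z$ depend only on $\kappa$.

Apply Lemma~\ref{lm:pointer} to each sample $t$, taking $A_i$ to be $X_i^n$ together with the randomness of agent $i$. By concavity of the square root,
\begin{equation}\label{eq:omega}
\frac1n\sum_t\E\big|\E[S_t|T,\Xi_t]\big|\le\omega:=K\sqrt{\frac{2\,(2\Lambda+2+4r+(K+1)\log N)}{N}} .
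\end{equation}
Choose $N$ so that $\bar z\sqrt\omega\le\kappa$. This choice does not depend on $n$ or on the mechanism.

Fix $i$ and drop it from the subscripts. For the rest of this proof, norms and inner products include the average over $t$. The sequences $X_1^n,X_2^n$ remain independent given $T$ (see Appendix~\ref{app:pointer}). The best estimate of agent $j$ is therefore $\tilde X_t=\E[X_t|T]$, and we have $\|X-\tilde X\|^2\le D$ and $\|\tilde X\|\le1$.

Since $\bar Z_t\tilde X_t$ is a function of $(T,\Xi_t)$, we may replace $S_t$ by $\E[S_t|T,\Xi_t]$ in $\langle S\bar Z,\tilde X\rangle$. This conditional expectation lies in $[-1,1]$, so its squared norm is at most $\omega$ by \eqref{eq:omega}. The Cauchy--Schwarz inequality gives
\[
|\langle SZ,\tilde X\rangle|\le\|Z-\bar Z\|+|\langle S\bar Z,\tilde X\rangle|\le\kappa+\bar z\sqrt\omega\le2\kappa .
\]
By \eqref{eq:Y}, $\langle SZ,X\rangle=0$, and hence
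\[
\|Y-\tilde X\|\le\|X-\tilde X+aSZ\|+\sqrt2\kappa\le\sqrt{D+\tau^2+4\tau\kappa}+\sqrt2\kappa .
\]
Finally, $h(Y^n|T)\le\sum_th(Y_t-\tilde X_t)\le\frac n2\log(2\pi e\|Y-\tilde X\|^2)$. Therefore
\begin{equation}\label{eq:conv}
L_i\ge\frac12\log\frac{1+\tau_i^2}{\big(\sqrt{D_i+\tau_i^2+4\tau_i\kappa}+\sqrt2\kappa\big)^2}.
\end{equation}
The right sides of \eqref{eq:ach2} and \eqref{eq:conv} do not involve $N$ or $\beta$. As $\kappa\to0$, they tend to $L^-(\tau_i,D_i)$ and $L^+(\tau_i,D_i)$, respectively.
\end{IEEEproof}

\begin{rem}
Two additional rounds are the fewest that can benefit both agents. A final message from agent $j$ changes neither $L_i$ nor the least distortion with which $j$ can estimate $X_i^n$.
\end{rem}

\subsection{Private Features Determined by the Agent's Own Data}
In Theorem~\ref{thm:main}, the conversation tells an agent something about its own private feature. We now show that the saving can be just as large when each agent knows that feature from the start.

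\begin{thm}\label{thm:local}
Fix $D_1,D_2\in(0,1)$ and $\tau_1,\tau_2,\epsilon>0$. There is a source in which each $X_i$ is $\N(0,1)$, each $Y_i$ is a finite-valued function of $X_i$, and the following hold for $i=1,2$.
\begin{enumerate}
\item A memoryless three-round mechanism meets $(D_1,D_2)$ with $L_i\le L^-(\tau_i,D_i)+\epsilon$.
\item Every one-shot mechanism, of any block length, that meets $D_i$ has $L_i\ge L^+(\tau_i,D_i)-\epsilon$.
\end{enumerate}
By \eqref{eq:gap}, case 1 of Theorem~\ref{thm:upper} is thus sharp within this class of sources.
\end{thm}
\begin{IEEEproof}
\underline{The source:} We use two independent blocks of variables, one for each $i$, and omit the index within a block. Draw independently $W,Z\sim\N(0,1)$, a uniform sign $S$, a uniform $J\in[m]$, and a uniform vector $Y=(Y^{(1)},\dots,Y^{(m)})\in\Z_M^m$. Let $q:\R\to\Z_M$ label $M$ intervals that are equiprobable under $\N(0,1+\tau^2)$. Put
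\[
\mu=W+\tau SZ,\qquad Q=q(\mu),\qquad C=Y^{(J)}+Q,\qquad\Sigma=(S,J,C).
\]
Let $X_i$ pack $(W_i,(Z_i,Y_i,\Sigma_j))$ with accuracy $\eta$. Thus agent $j$ holds $\Sigma_i$, an encryption of $Q_i$ under one coordinate of $Y_i$. The pair $(W,SZ)$ is independent of $(S,J,Y)$, and $Q$ is uniform and independent of $\Sigma$.

Given a small $\eta>0$, choose a finite-valued function $\bar W$ of $W$ with $\|W-\bar W\|\le\eta$, and let $\bar w=\max|\bar W|$. Let $\mu'$ be a fresh sample from the law of $\mu$ given $Q$. Choose $M$ to be a large power of two, so that $\|\mu-\mu'\|^2=2\,\E\,\mathrm{Var}(\mu|Q)\le\eta^2$. We choose $m$ last.

\underline{Achievability:} Define $G_i$ by \eqref{eq:rot} with $Z'=S_iZ_i$ and $d=d_i=(\sqrt{D_i}-\eta)^2$. Agent A sends $S_2$, agent B sends $(S_1,G_2)$, and agent A sends $G_1$. The distortions are met as before. Apart from variables in the other block, agent $j$ sees only $(G_i,\Sigma_i)$. Hence
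\[
L_i\le I(Y;G,\Sigma)=I(Y;C|G,S,J)\le\log M-H(Q|G)=I(Q;G)\le I(\mu;G)=L^-(\tau_i,d_i).
\]

\underline{Converse:} Take $U$ from Lemma~\ref{lm:single} and append $(W_j,Z_j,Y_j)$ to it. Working in block $i$, the pair $(S,J)$ is then independent of $(U,W,Z,Y)$, and
\[
L:=I(Y;U,\Sigma)\le L_i,\qquad\|W-\E[W|U,\Sigma]\|\le\sqrt D+\eta .
\]
We may assume $L\le L^+(\tau,D)$. We first show that $\Sigma$ is then nearly useless for estimating $W$.

Let $\Xi=(\bar W,q(W+\tau Z),q(W-\tau Z))$. Its entropy is finite and does not depend on $m$, and $(\Xi,S)$ determines $Q$. Therefore
\begin{align*}
I(\Sigma;U,\Xi)&=I(C;U,\Xi|S,J)=\log M-H(Y^{(J)}|U,\Xi,S,J)\\
&=\frac1m\sum_{l=1}^mI(Y^{(l)};U,\Xi)\le\frac{I(Y;U,\Xi)}m\le\frac{L^+(\tau,D)+H(\Xi)}m .
\end{align*}
Let $\Sigma'$ be an independent copy of $\Sigma$. By Pinsker's inequality, we can choose $m$ so that the laws of $(U,\Xi,\Sigma)$ and $(U,\Xi,\Sigma')$ are within $\eta^2/(4\bar w^2)$ in total variation, for every such $U$.

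The estimate $g(U,\Sigma)=\E[\bar W|U,\Sigma]$ is bounded by $\bar w$ and satisfies $\|\bar W-g(U,\Sigma)\|\le\sqrt D+2\eta$. Replacing $\Sigma$ by $\Sigma'$ raises its mean-square error by at most $\eta^2$. Hence
\[
\|W-\E[W|U]\|\le\|W-g(U,\Sigma')\|\le\sqrt D+4\eta .
\]
Since $S$ is independent of $(U,W,Z)$, the variable $SZ$ is orthogonal to $W-\E[W|U]$. It follows that $\|\mu'-\E[W|U]\|\le\sqrt{D+\tau^2}+5\eta$. Now $Q$ is a function of $(Y,\Sigma)$ and is independent of $\Sigma$, and $\mu'\sim\N(0,1+\tau^2)$. Thus
\[
L\ge I(Y;U|\Sigma)\ge I(Q;U|\Sigma)\ge I(Q;U)\ge I(\mu';U)\ge\frac12\log\frac{1+\tau^2}{(\sqrt{D+\tau^2}+5\eta)^2}.
\]
Taking $\eta$ small proves both claims.
\end{IEEEproof}

\section{Sharpness Under Log-Loss and Erasure Distortion}\label{sec:log}
In this section $Y_2$ is constant and there is no distortion constraint on $X_2$. Every mechanism has $L_1\ge I(Y_1;X_2)$.

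\begin{thm}\label{thm:log}
Fix $\epsilon>0$ and the parameters of case 2 or case 3 of Theorem~\ref{thm:upper}, with the corresponding $\Gamma$. There is a finite source that satisfies the hypothesis of that case, with $Y_1$ a function of $X_1$, for which the following hold.
\begin{enumerate}
\item A memoryless two-round mechanism started by B meets $D$ with $L_1=I(Y_1;X_2)$.
\item Every one-shot mechanism, of any block length, that meets $D$ has $L_1\ge I(Y_1;X_2)+\Gamma-\epsilon$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
\underline{The source:} For log-loss, choose an integer $M$ with $\log M\ge H_0$, and put $\alpha=H_0/\log M$ and $\delta=D/H_0$. For erasure distortion, put $\alpha=1$ and $\delta=D$. In both cases $\Gamma=\alpha\delta(1-\delta)\log M$.

Let $X_1$ be uniform on $[m]^2$, and let $Y_1$ be its first coordinate. Independently, let $J$ be uniform on $[M]$, and let $S$ equal $0$, $1$ or $*$ with probabilities $\alpha(1-\delta)$, $\alpha\delta$ and $1-\alpha$. Form a list $\xi=(\xi_1,\dots,\xi_M)$ with $\xi_J=X_1$. The other entries are drawn independently and uniformly from $\{Y_1\}\times[m]$ if $S=0$, from $[m]^2$ if $S=1$, and from $\{X_1\}$ if $S=*$. Set $X_2=(S,\xi)$.

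By symmetry, $J$ is independent of $X_2$. Below, $o(1)$ denotes terms that vanish as $m\to\infty$ and do not depend on the mechanism. When $S=0$, the entries are distinct with probability $1-o(1)$. When $S=1$, so are their first coordinates. Hence
\begin{equation}\label{eq:ent}
\alpha\log M-o(1)\le H(X_1|X_2)\le\alpha\log M,\qquad H(X_1|Y_1,\xi,S=1)=o(1).
\end{equation}
Also, $X_1$ takes at most $M$ values given $X_2$, so the source satisfies the required hypothesis.

\underline{Achievability:} Agent B sends $S$. Agent A sends nothing if $S=1$, and sends $X_1$ otherwise. The log-loss is at most $\alpha\delta\log M$ and the erasure probability is $\alpha\delta$, so $D$ is met. If $S\ne1$, the list already determines $Y_1$, so nothing further is leaked.

\underline{Converse:} Take $U$ from Lemma~\ref{lm:single}, and let $I_s=I(X_1;U|\xi,S=s)$. We claim that every channel $P_{U|X_1}$ satisfies
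\begin{equation}\label{eq:compare}
I_0\le I_1 .
\end{equation}
Mutual information is a supremum over finite quantizations, so it suffices to prove this for finite $U$. Let $p_u=\frac1M\sum_lP_{U|X_1}(u|\xi_l)$, which is the conditional probability of $U=u$ given $X_2$. Then
\[
I_s=-\sum_u\E[p_u\log p_u|S=s]-H(U|X_1),
\]
and $\E[p_u|S=s]=P(U=u)$ for both values of $s$. For $\lambda>0$, let
\[
f(y)=\E\big[\exp(-\lambda P_{U|X_1}(u|X_1)/M)\,\big|\,Y_1=y\big].
\]
The list entries are i.i.d.\ when $S=1$, and conditionally i.i.d.\ given $Y_1$ when $S=0$. By Jensen's inequality,
\[
\E[e^{-\lambda p_u}|S=0]=\E[f(Y_1)^M]\ge(\E f(Y_1))^M=\E[e^{-\lambda p_u}|S=1].
\]
Now use the identity
\[
p\ln p=\int_0^\infty\frac{e^{-\lambda p}-1+p(1-e^{-\lambda})}{\lambda^2}\,d\lambda ,
\]
whose two sides have second derivative $1/p$ and vanish at $p=0$ and $p=1$. It gives $\E[p_u\ln p_u|S=0]\ge\E[p_u\ln p_u|S=1]$, which proves \eqref{eq:compare}.

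Under either distortion measure, meeting $D$ implies $H(X_1|U,X_2)\le\alpha\delta\log M$. By \eqref{eq:ent} and \eqref{eq:compare},
\[
\alpha I_1\ge\alpha\big((1-\delta)I_0+\delta I_1\big)=I(X_1;U|X_2)\ge\alpha(1-\delta)\log M-o(1).
\]
Using \eqref{eq:ent} once more,
\[
L_1-I(Y_1;X_2)\ge I(Y_1;U|X_2)=\alpha\delta\,I(Y_1;U|\xi,S=1)\ge\alpha\delta I_1-o(1)\ge\Gamma-o(1).
\]
Taking $m$ large completes the proof.
\end{IEEEproof}

\begin{rem}
For $M=2$, inequality \eqref{eq:compare} follows from the known fact that the Jensen--Shannon divergence is of negative type \cite{FT}.
\end{rem}

\begin{rem}
The existence of a log-loss source for which interaction helps is stated in \cite[Theorem~8]{MS}. The argument there requires a mechanism of distortion $D$ with $H(Y_1|U,X_2)>D+H(Y_1|X_1)$, which the chain rule excludes. Theorem~\ref{thm:log} establishes the existence statement independently of that argument.
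\end{rem}

\section{Illustration of Results}
Table~\ref{tab} lists the limiting leakage per agent in Theorem~\ref{thm:main}. The first two rows use $\tau^2=D(1-D)$, so no source with $\sigma^2=1$ has a larger saving at those distortions. The last row uses $\tau^2=(1-D)/D$, for which $L^-=0$. In that case two additional rounds remove an arbitrarily large fraction of the leakage. Under log-loss, the worst case is $D=H_0/2$, where the saving approaches one quarter of the conditional entropy.

\begin{table}[h]
\caption{Leakage per Agent in Bits, as $\epsilon\to0$}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$D$&$\tau^2$&$K$ rounds (at least)&$K+2$ rounds (at most)&Difference\\\hline
0.1&0.09&1.2601&0.7971&0.4630\\\hline
0.5&0.25&0.3685&0.0760&0.2925\\\hline
0.5&1&0.2075&0&0.2075\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have determined the worst-case leakage saved by interaction under mean-square, log-loss and erasure distortion. For real-valued data under mean-square distortion, one use of Gaussian noise is within half a bit per agent of any mechanism. No fixed number of rounds improves this guarantee for the sum leakage, even when the public data are independent and each agent's public-private pair is Gaussian. We have not determined whether the full gap persists between $K$ and $K+2$ rounds when each private feature is a function of its owner's data. The corresponding multi-round constants for log-loss and erasure distortion also remain open.

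\appendices
\section{Proofs of Lemmas \ref{lm:pack} and \ref{lm:stamp}}
\begin{IEEEproof}[Proof of Lemma~\ref{lm:pack}]
Let $\mathcal R$ be the alphabet of $R$, and partition $\R$ into intervals $I$ of length $\eta$. Given $W\in I$, the law of $(W,R)$ on $I\times\mathcal R$ and the law of $W$ on $I$ are both atomless. Any two atomless probability measures on standard Borel spaces are related by a measure-preserving Borel isomorphism \cite[Theorem~17.41]{Kechris}. On the event $W\in I$, let $X$ be the image of $(W,R)$ under such an isomorphism. Then $X$ has the law of $W$, lies in the same interval as $W$, and determines $(W,R)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lm:stamp}]
Identify the set $\mathcal C$ with $\{0,\dots,M-1\}$. Put $\gamma=\beta\kappa/M$ and $\chi(y)=\lfloor y/\gamma\rfloor\bmod M$. Let $Y\sim\N(\mu,\kappa^2)$, and let $J$ be independent and uniform on $\mathcal C$. Then $\chi(Y+\gamma J)$ is uniform, and the laws of $Y$ and $Y+\gamma J$ are within $M\gamma/\kappa=\beta$ in total variation. The standard maximal coupling therefore joins $\chi(Y)$, and hence $Y$, to a uniform $C$ with $P(\chi(Y)\ne C)\le\beta$. This coupling is an explicit function of the probabilities $P(\chi(Y)=c)$, so it is measurable in $\mu$. Take the channel to be the conditional law of $Y$ given $C$.
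\end{IEEEproof}

\section{Proof of Lemma \ref{lm:pointer}}\label{app:pointer}
We use the following standard fact. If $A_1,A_2$ are independent given $\mathcal H$, they remain independent after further conditioning on a function of $(\mathcal H,A_1)$, or on a function of $(\mathcal H,A_2)$. In particular, independent inputs remain independent given a transcript.

\begin{IEEEproof}
Let $T^k$ denote the first $k$ exchanges, and let $\mathcal H_k=(\Xi,T^k,P_1,\dots,P_k)$. For $0\le k\le K$, let $\delta_k$ be the expected total variation distance between the uniform law and the conditional law of $P_{k+1}$ given $(\mathcal H_k,A_{o(k)})$. Since $P_1=F_1(0)$ is independent of $(\Xi,A_2)$, we have $\delta_0=0$.

Fix $k\ge1$, and put $j=o(k)$ and $i=o(k-1)=o(k+1)$. Let $\mathcal H'$ consist of $\mathcal H_{k-1}$ and the message of agent $i$ in exchange $k$. By the fact above, $A_1,A_2$ are independent given $\mathcal H'$. Let $e(\mathcal H',p)\in[0,1]$ be the total variation distance between the uniform law and the conditional law of $F_{k+1}(p)$ given $\mathcal H'$.

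The pairs $(\mathcal H_k,A_j)$ and $(\mathcal H',A_j)$ determine each other, and they determine $P_k$. The table $F_{k+1}$ is a function of $A_i$, so it is independent of $A_j$ given $\mathcal H'$. Therefore $\delta_k=\E\,e(\mathcal H',P_k)$.

Next, $\mathcal H'$ is a function of $(\mathcal H_{k-1},A_i)$. By the definition of $\delta_{k-1}$, replacing $P_k$ by an independent uniform index changes this expectation by at most $\delta_{k-1}$. Pinsker's inequality, Jensen's inequality and the independence of the table entries then give
\begin{align*}
\delta_k-\delta_{k-1}&\le\frac1N\sum_p\E\,e(\mathcal H',p)\\
&\le\sqrt{\frac1{2N}\sum_pI(F_{k+1}(p);\mathcal H')}\le\sqrt{\frac{I(F_{k+1};\mathcal H')}{2N}} .
\end{align*}
Since $\mathcal H'$ is a function of $(T,\Xi,P_1,\dots,P_{k-1})$, we have $I(F_{k+1};\mathcal H')\le b+H(\Xi)+K\log N$. Summing over $k$ yields
\[
\delta_K\le K\sqrt{\frac{b+H(\Xi)+K\log N}{2N}}.
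\]
Finally, $N$ is even, so a uniform $P_{K+1}$ would give $S$ mean zero. Hence
\[
\E\big|\E[S|T,\Xi]\big|\le\E\big|\E[S|\mathcal H_K,A_{o(K)}]\big|\le2\delta_K .
\]
\end{IEEEproof}

\end{document}
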